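\documentclass[11pt,reqno]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\VS}{V_{\mathrm{S}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Two Steps of Gradient Descent on the Edge of Stability:\\
A Short Proof of the Central Flow and Self-Stabilization Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
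\maketitle

\begin{abstract}
Berthier (2026) studied gradient descent on a loss $g+\varepsilon h$, where $g$
has a valley of minimizers. By a formal computation on three timescales, he
obtained the central flow and a self-stabilization system for any number of
eigenvalues at the edge of stability. We give a short proof of this result. At
distance $\varepsilon^{1/2}$ from a stable point of the valley, and apart from
a decaying transient, one step is close to a reflection. Two steps therefore
see only the part of the loss that is even under this reflection, and this part
has two terms. The resulting estimate gives the full statement, and it applies
to the actual iterates as well as to formal expansions. As a complement, we
show that under a constraint qualification every uniform limit in the stable
valley follows the central flow, whatever the rate of convergence. An example
shows that convergence alone is not enough.
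\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context.}
When a neural network is trained by gradient descent with learning rate $\eta$,
the top eigenvalues of the Hessian typically rise to $2/\eta$ and stay near
this value, the \emph{edge of stability} \cite{cohen2021}. They are held there
by \emph{self-stabilization} \cite{damian}, a feedback of the oscillations of
the iterates on the curvature. Cohen et al.~\cite{cohen2025} model the averaged
trajectory by the \emph{central flow}, a gradient flow under the constraint
that no eigenvalue exceeds $2/\eta$.

Berthier \cite{berthier} placed both phenomena in one asymptotic regime. The
loss is $g+\varepsilon h$, the minimizers of $g$ form a valley, and
$\varepsilon\to0$. His main result \cite[Result~6.1]{berthier} describes the
first two terms of an expansion of the iterates, in any codimension. The first
follows the central flow, the second solves a matrix self-stabilization system,
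and the averaged covariance of the oscillations is the Lagrange multiplier of
the flow.

\paragraph{Problem.}
The derivation in \cite{berthier} expands the difference operator and the
gradient to second order in $\varepsilon^{1/2}$. It then splits the resulting
equations along critical and non-critical directions, and solves a forced
difference equation to locate the resonant terms. As its author stresses, it is
formal: it constrains the coefficients of an expansion without relating them to
the iterates. We look for a shorter argument that also applies to the iterates.

\paragraph{Contributions.}
We deduce the result from one estimate, Lemma~\ref{lem:two}. After rescaling,
two steps of gradient descent amount to one Euler step of ascent in the
amplitude $a$ of the oscillation, and descent in the position $q$ along the
valley, for the function
\[
  \Lambda(a,q)=\langle\nabla_y h,q\rangle+\tfrac12\langle a,\Psi[q]a\rangle .
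\]
Here $\Psi$ is the derivative of the Hessian along the valley, restricted to
the critical directions. The estimate follows from a symmetry, so the terms
that cancel are never written down. We need no second-order expansion of the
difference operator and no lemma on resonances.

Theorem~\ref{thm:main} is \cite[Result~6.1]{berthier}, with the ansatz of the
method of multiple scales spelled out. It places no restriction on the
codimension, on the number of critical eigenvalues or on the rank of $\Psi$.
Passing to the second iterate is a classical device, and a descent--ascent
description of the edge of stability was proposed by Regis and Chewi
\cite{regischewi}; see Sec.~\ref{sec:related}.

\paragraph{Further consequences.}
Because Euler's method converges, the same estimate proves that the actual
iterates follow the self-stabilization system, under an assumption on the
initial point only (Proposition~\ref{prop:euler}). The whole result then holds
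for the iterates, with the ansatz replaced by an $O(\varepsilon^{1/2})$ bound
(Theorem~\ref{thm:iterates}). For the central flow alone, a constraint
qualification can replace that bound (Theorem~\ref{thm:cf}). As in
\cite{berthier}, the stability of the limiting trajectory is a hypothesis.

\paragraph{Outline.}
Sec.~\ref{sec:setting} fixes the notation, and Sec.~\ref{sec:cf} discusses the
leading order. Sec.~\ref{sec:minimal} shows the idea in two dimensions. The
main theorem is stated and proved in
Secs.~\ref{sec:statement}--\ref{sec:proof}, which rely only on
Sec.~\ref{sec:setting}. Sec.~\ref{sec:iterates} transfers it to the iterates,
and Sec.~\ref{sec:related} compares the proof with earlier work.

\section{Setting}
\label{sec:setting}

We work in the setting of \cite{berthier}. Let $Z=X\oplus Y$ be an orthogonal
decomposition of a Euclidean space, with points $z=(x,y)$. For a fixed
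$\eta>0$, consider
\[
  z(k+1)=z(k)-\eta\nabla f(z(k)),\qquad f=g+\varepsilon h,
\]
where $g$ is $\mathcal C^3$ and $h$ is $\mathcal C^1$. The minimizers of $g$
form the valley $V=\{0\}\times Y$, on which $S=\nabla_x^2g$ is positive
definite. The \emph{stable valley} is
$\VS=\{z\in V:\eta S(z)\preccurlyeq2\Id_X\}$. These assumptions are only used
near the trajectories under study.

Since $\nabla g(0,y)=0$ for all $y$, every derivative of $g$ with at most one
differentiation in $x$ vanishes on $V$. In particular, as $x\to0$ and locally
uniformly in $y$,
\begin{equation}
\label{eq:taylor}
  \nabla_xg(x,y)=S(0,y)x+O(\|x\|^2),\qquad
  \nabla_yg(x,y)=\tfrac12D_yS(0,y)^*[xx^\top]+o(\|x\|^2).
\end{equation}

\paragraph{Notations.}
Throughout, $\delta=\varepsilon^{1/2}$. A star denotes an adjoint, $\Sym$ the
symmetric operators and $\Sym_+$ the positive semidefinite ones. At a point of
$\VS$, the \emph{critical subspace} is $C=\ker(2\Id_X-\eta S)$. We write
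$C^\perp$ for its orthogonal complement in $X$, $P_C:X\to C$ for the orthogonal
projection, and $\iota_C=P_C^*$. The map $\Psi:Y\to\Sym C$ and its adjoint are
\[
  \Psi[q]=P_C\,D_yS[q]\,\iota_C,\qquad \Psi^*[A]=D_yS^*[\iota_CAP_C].
\]

\paragraph{Tangency.}
If a curve $(0,\gamma)$ in $\VS$ is differentiable at an interior time $t$,
then at that time
\begin{equation}
\label{eq:tangent}
  \Psi[\gamma'(t)]=0 .
\end{equation}
Indeed, for $a\in C$, the function
$s\mapsto\langle a,S(0,\gamma(s))a\rangle$ is maximal at $s=t$. So the quadratic
form of the symmetric operator $\Psi[\gamma'(t)]$ vanishes. This observation
is from \cite[Appendix~C]{berthier}.

\section{Convergence to the central flow}
\label{sec:cf}

A curve $z_0=(0,y_0)$ in $\VS$, parametrized by the slow time
$t_3=\varepsilon k$, satisfies the \emph{central flow equation} at a given time
if there is $\Sigma\in\Sym_+X$ such that
\begin{equation}
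\label{eq:cf}
  \partial_{t_3}y_0=-\eta\Big[\nabla_yh+\tfrac12D_yS^*[\Sigma]\Big],\qquad
  \langle\Sigma,2\Id_X-\eta S\rangle=0 .
\end{equation}
The coefficients are evaluated at $z_0(t_3)$. The following is a rigorous form
of \cite[Result~3.2]{berthier}.

\begin{theorem}
\label{thm:cf}
Suppose that $z(\lfloor t_3/\varepsilon\rfloor)$ converges uniformly on $[0,T]$
to a curve $z_0=(0,y_0)$ in $\VS$, and that one of the following holds:
\begin{enumerate}[label=(\alph*)]
  \item\label{it:rate} $\max_{k\leq T/\varepsilon}\|x(k)\|=O(\delta)$;
  \item\label{it:cq} at each point of the curve where $C\neq\{0\}$, some
  $v\in Y$ satisfies $\Psi[v]\prec0$.
\end{enumerate}
Then $y_0$ is Lipschitz and satisfies \eqref{eq:cf} at almost every time, with
a bounded measurable $\Sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:cf}; the main theorem does not depend on it.
Condition~\ref{it:rate} is built into the ansatz of \cite{berthier}.
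Condition~\ref{it:cq} is the usual constraint qualification of semidefinite
programming \cite{shapiro}. When $\dim X=1$, it says that $\nabla_yS\neq0$ at
the edge of stability.

\begin{remark}
\label{rmk:counter}
The two conditions cannot both be dropped. Take $X=Y=\R$,
$g=\eta^{-1}x^2e^{yx^2}$ and $h=-y$. Then $S=2/\eta$ on all of $V$, so
\eqref{eq:cf} reads $\partial_{t_3}y_0=\eta$. However,
$\nabla f(x,0)=(2x/\eta,\ x^4/\eta-\varepsilon)$. Hence
$z(k)=((-1)^k(\eta\varepsilon)^{1/4},0)$ is an orbit of gradient descent, and it
converges uniformly to a constant curve in $\VS$.
\end{remark}

\section{Minimal example}
\label{sec:minimal}

Take the example of \cite[Sec.~4]{berthier}: $g=\frac12(y+\zeta x)x^2$ and
$h=-x-y$ on $\R^2$. In the variables $x=\delta a$, $y=2/\eta+\delta q$, one step
is exactly
\[
  a'=-a-\eta\delta\Big(qa+\tfrac32\zeta a^2-1\Big),\qquad
  q'=q+\eta\delta\Big(1-\tfrac12a^2\Big).
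\]
This is the reflection $(a,q)\mapsto(-a,q)$, up to $O(\delta)$. When it is
applied twice, the term $\frac32\zeta a^2-1$ enters once with each sign, which
leaves
\[
  a''=a+2\delta\,\eta qa+O(\delta^2),\qquad
  q''=q+2\delta\,\eta\Big(1-\tfrac12a^2\Big)+O(\delta^2).
\]
We recognize Euler's method, with step $2\delta$, for the self-stabilization
system of \cite{damian}. The cancelled terms come from the part of the loss that
is odd in $x$. The general case works in the same way.

\section{Valleys of arbitrary codimension}
\label{sec:general}

\subsection{Statement}
\label{sec:statement}

The result of \cite{berthier} concerns the coefficients of an expansion in the
timescales $t_1=k$, $t_2=\delta k$, $t_3=\delta^2k$, regarded as independent
variables. We call
\[
  \hat z=z_0+\delta z_1+\delta^2z_2
\]
a \emph{multiple-scales expansion} if the $z_j=(x_j,y_j)$ are functions of
$(t_1,t_2,t_3)\in\N\times[0,\infty)\times(0,T)$, independent of $\delta$ and
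differentiable in $(t_2,t_3)$, with the following two properties.
\begin{enumerate}[label=(E\arabic*)]
  \item\label{it:match} For each $t_1$, locally uniformly in $(t_2,t_3)$,
  \[
    \hat z(t_1+1,t_2+\delta,t_3+\delta^2)
    =\hat z(t_1,t_2,t_3)-\eta\nabla f(\hat z(t_1,t_2,t_3))+o(\delta^2).
  \]
  \item\label{it:bounded} With the remaining variables fixed, $z_1$ is bounded
  in $(t_1,t_2)$ and $z_2$ is bounded in $t_1$.
\end{enumerate}
These are the working assumptions of \cite[Sec.~4.2 and Appendix~C]{berthier}.
For the smooth coefficients used there, \ref{it:match} says by Taylor's formula
that the orders $1$, $\varepsilon^{1/2}$ and $\varepsilon$ match.
Property~\ref{it:bounded} is the absence of secular terms.

\begin{theorem}
\label{thm:main}
Consider a multiple-scales expansion whose leading term takes values in $\VS$.
Then $y_0$ depends only on $t_3$, and $y_1$ only on $(t_2,t_3)$. For every
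$t_3$, with $C$, $\Psi$ and $\nabla_yh$ taken at $z_0(t_3)$, the following hold.
\begin{enumerate}[label=(\roman*)]
  \item The central flow equation \eqref{eq:cf} holds for some
  $\Sigma\in\Sym_+X$.
  \item We have $P_Cx_1=(-1)^{t_1}a_1(t_2,t_3)$, and $P_{C^\perp}x_1\to0$ as
  $t_1\to\infty$. The amplitude $a_1$ and the matrix $U_1=\Psi[y_1]$ solve
  \begin{equation}
  \label{eq:ss}
    \partial_{t_2}a_1=\eta U_1a_1,\qquad
    \partial_{t_2}U_1=-\eta\Big[\Psi[\nabla_yh]
      +\tfrac12\Psi\Psi^*[a_1a_1^\top]\Big].
  \end{equation}
  If $\langle a_1a_1^\top\rangle_{t_2}
  =\lim_{T_2\to\infty}\frac1{T_2}\int_0^{T_2}a_1a_1^\top\,\diff t_2$ exists,
  then \eqref{eq:cf} holds with
  $\Sigma=\iota_C\langle a_1a_1^\top\rangle_{t_2}P_C$.
\end{enumerate}
\end{theorem}

\subsection{The two-step estimate}
\label{sec:two}

Fix $\bar z\in\VS$ and evaluate all coefficients there. The \emph{rescaled
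position} of a point $z$ is
\[
  w=(z-\bar z)/\delta=(a,b,q)\in C\oplus C^\perp\oplus Y .
\]
The symmetric operator $L=\Id_Z-\eta\nabla^2g(\bar z)$ equals $-\Id$ on $C$ and
$\Id$ on $Y$. On $C^\perp$, the eigenvalues of $\eta S$ lie in $(0,2)$, so $L$
has norm at most some $\rho\in(0,1)$ there. Let $\Pi$ be the orthogonal
projection onto $C\oplus Y$. On this space, set
\begin{align*}
  \Lambda(a,q)&=\langle\nabla_yh,q\rangle+\tfrac12\langle a,\Psi[q]a\rangle,\\
  F(a,q)&=-\eta L\nabla\Lambda(a,q)
    =\eta\Big(\Psi[q]a,\ -\nabla_yh-\tfrac12\Psi^*[aa^\top]\Big).
\end{align*}

\begin{lemma}
\label{lem:two}
Let $w=(a,b,q)$, $w'$, $w''$ be the rescaled positions of three successive
iterates, with $\|w\|\leq r$. Each step may carry an error $o(\delta^2)$ before
rescaling. Then, as $\delta\to0$,
\begin{align}
  w'&=Lw+O(\delta),\label{eq:one}\\
  \Pi w''&=\Pi w+2\delta F(\Pi w)+O(\delta\|b\|)+o(\delta).\label{eq:two}
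\end{align}
The constants in $O(\cdot)$ depend only on $g,h,\eta,\bar z$ and $r$. For exact
steps, all remainders are uniform in $\|w\|\leq r$.
\end{lemma}

\begin{proof}
Let $R(w)=\frac16\nabla^3g(\bar z)[w,w,w]+\langle\nabla h(\bar z),w\rangle$.
Taylor's formula for $\nabla f$ at $\bar z$ gives
\[
  w'=Lw-\eta\delta\nabla R(w)+o(\delta),
\]
which implies \eqref{eq:one}. Apply this identity twice and use $\Pi L^2=\Pi$
and $\Pi L=L\Pi$:
\begin{align*}
  \Pi w''&=\Pi w-\eta\delta\,\Pi\big[L\nabla R(w)+\nabla R(Lw)\big]+o(\delta)\\
  &=\Pi w-\eta\delta\,L\,\Pi\nabla(R+R\circ L)(w)+o(\delta).
\end{align*}
As $R$ is a polynomial, evaluating the last gradient at $\Pi w$ instead of $w$
changes the right-hand side by $O(\delta\|b\|)$. It remains to check that
$R+R\circ L=2\Lambda$ on $C\oplus Y$. There $L(a,q)=(-a,q)$, so $R+R\circ L$ is
twice the sum of the terms of $R$ of degree $0$ or $2$ in $a$. Since
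$\nabla_y^3g(\bar z)=0$, these terms are $\langle\nabla_yh,q\rangle$ and
$\frac12\nabla^3g(\bar z)[a,a,q]=\frac12\langle a,\Psi[q]a\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Take $\bar z=z_0(t_1,t_2,t_3)$. By \ref{it:match}, Lemma~\ref{lem:two} applies
to the points $\hat z(t_1+j,t_2+j\delta,t_3+j\delta^2)$, $j=0,1,2$. Here
$w=z_1+\delta z_2$, so we may take $r=1+\sup_{t_1}\|z_1\|$. We always let
$\delta\to0$ at fixed $(t_1,t_2,t_3)$, and we display only the argument that
varies.

\paragraph{One step.}
By \eqref{eq:one}, $w'$ stays bounded, so $z_0(t_1+1)=z_0(t_1)$. The limit of
\eqref{eq:one} is then
\[
  z_1(t_1+1)+\partial_{t_2}z_0=Lz_1(t_1).
\]
Since $L=\Id$ on $Y$ and $y_1$ is bounded in $t_1$, we have
$\partial_{t_2}y_0=0$. Thus $z_0$ depends only on $t_3$. Writing
$z_1(0)=(a_1,b_1,y_1)$, we get
\[
  z_1(t_1)=L^{t_1}z_1(0)=\big((-1)^{t_1}a_1,\ L^{t_1}b_1,\ y_1\big),\qquad
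  \|L^{t_1}b_1\|\leq\rho^{t_1}\|b_1\| .
\]
This proves all the claims on the dependence on $t_1$.

\paragraph{Two steps.}
Let $u=(a_1,y_1)$ and let $t_1$ be even. Then $\Pi w=u+\delta\Pi z_2(t_1)$ and,
by differentiability,
$\Pi w''=u+2\delta(\partial_{t_2}u+\partial_{t_3}z_0)
+\delta\Pi z_2(t_1+2)+o(\delta)$. So \eqref{eq:two} gives
\[
  \partial_{t_2}u+\partial_{t_3}z_0-F(u)
  =\tfrac12\Pi\big[z_2(t_1)-z_2(t_1+2)\big]+O(\rho^{t_1}).
\]
The left-hand side does not depend on $t_1$, and the right-hand side has bounded
partial sums over even $t_1$. Therefore
\begin{equation}
\label{eq:master}
  \partial_{t_2}u+\partial_{t_3}z_0=F(u).
\end{equation}

\paragraph{Projection and average.}
The $C$ component of \eqref{eq:master} is the first equation of \eqref{eq:ss}.
By \eqref{eq:tangent}, applying $\Psi$ to the $Y$ component gives the second.
Finally, let $A(T_2)=\frac1{T_2}\int_0^{T_2}a_1a_1^\top\,\diff t_2$ and average
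the $Y$ component over $t_2\in[0,T_2]$:
\[
  \partial_{t_3}y_0+\eta\Big[\nabla_yh+\tfrac12\Psi^*[A(T_2)]\Big]
  =\frac{y_1(0)-y_1(T_2)}{T_2}.
\]
Let $T_2\to\infty$. Because $u$ is bounded, the right-hand side tends to $0$ and
$A(T_2)$ has an accumulation point $A\in\Sym_+C$. For any such $A$, the matrix
$\Sigma=\iota_CAP_C$ satisfies the first equation of \eqref{eq:cf}. It satisfies
the second because its range lies in $C$. \qed

\subsection{The actual iterates}
\label{sec:iterates}

We now drop the assumption that an expansion exists. On the timescale $t_2$,
an assumption on the initial point suffices.

\begin{proposition}
\label{prop:euler}
Let $\bar z\in\VS$, and start gradient descent at
$\bar z+\delta(a_*,b_*,q_*)+o(\delta)$. The solution $u=(a,q)$ of $u'=F(u)$ with
$u(0)=(a_*,q_*)$ is defined on $[0,\infty)$. For every $T_2$, uniformly in
$0\leq k\leq T_2/\delta$,
\[
  z(k)=\bar z+\delta\big((-1)^ka(\delta k),\ L^kb_*,\ q(\delta k)\big)+o(\delta).
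\]
\end{proposition}

\begin{proof}
The solution cannot blow up, since
$(\frac14\|a\|^2+\frac12\|q\|^2)'=-\eta\langle\nabla_yh,q\rangle$. Set
$r=1+\|b_*\|+\max_{[0,T_2]}\|u\|$. Let $w(k)$ be the rescaled iterates, with
$C^\perp$ component $b(k)$. Let $n$ be the first index such that $\|w(n)\|>r$
or $n=\lfloor T_2/\delta\rfloor$.

For $k\leq n$, \eqref{eq:one} and a geometric sum give
$b(k)=L^kb(0)+O(\delta)$. Put $e_k=\|\Pi w(k)-u(\delta k)\|$ for even $k$.
Compare \eqref{eq:two} with $u(t+2\delta)=u(t)+2\delta F(u(t))+O(\delta^2)$.
As $F$ is Lipschitz on the ball of radius $r$, there is a constant $K$ such that
\[
  e_{k+2}\leq(1+K\delta)e_k+K\delta\rho^k+o(\delta),
\]
uniformly in even $k\leq n-2$. Hence
$e_k\leq e^{KT_2}\big(e_0+K\delta/(1-\rho)+o(1)\big)=o(1)$. This proves the
expansion for even $k\leq n$, and \eqref{eq:one} extends it to odd $k\leq n$. In
particular $\|w(n)\|\leq r-1+o(1)$, so $n=\lfloor T_2/\delta\rfloor$ for small
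$\delta$.
\end{proof}

To reach the timescale $t_3$, we keep from the ansatz only the size of the
fluctuations.

\begin{theorem}
\label{thm:iterates}
Let $z_0=(0,y_0):[0,T]\to\VS$. Suppose that
$\|z(\lfloor t/\varepsilon\rfloor)-z_0(t)\|\leq M\delta$ for all $t\in[0,T]$ and
all small $\varepsilon$. Then $y_0$ is Lipschitz. Let $t_3\in(0,T)$ be a time at
which it is differentiable. Every sequence $\varepsilon\to0$ has a subsequence
along which
\[
  z(\lfloor t_3/\varepsilon\rfloor+k)
  =z_0(t_3+\varepsilon k)+\delta z_1(k,\delta k)+o(\delta),
\]
uniformly in $0\leq k\leq T_2/\delta$ for every $T_2$. Here $z_1(t_1,t_2)$ is
bounded, and $z_0,z_1$ satisfy all the conclusions of Theorem~\ref{thm:main} at
time $t_3$.
\end{theorem}

\begin{proof}
The iterates stay in a compact set and $x(k)=O(\delta)$. By \eqref{eq:taylor},
the steps of $y$ are $O(\varepsilon)$, so $y_0$ is Lipschitz.

Take $\bar z=z_0(t_3)$. Extract a subsequence along which the rescaled position
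of $z(\lfloor t_3/\varepsilon\rfloor)$ converges, and apply
Proposition~\ref{prop:euler} from this iterate. Uniformly in
$k\leq T_2/\delta$, we have
$z_0(t_3+\varepsilon k)=\bar z+\delta^2k\,\partial_{t_3}z_0+o(\delta)$. So the
expansion holds with
\[
  z_1=\big((-1)^{t_1}a_1,\ L^{t_1}b_*,\ y_1\big),\qquad
  a_1(t_2)=a(t_2),\qquad y_1(t_2)=q(t_2)-t_2\,\partial_{t_3}y_0 .
\]
Taking $k=\lfloor t_2/\delta\rfloor$ shows that $\|(a_1,y_1)(t_2)\|\leq M$ for
all $t_2$. By \eqref{eq:tangent}, $F(a,q)=F(a_1,y_1)$, so $(a_1,y_1)$ is a
bounded solution of \eqref{eq:master}. The last paragraph of
Sec.~\ref{sec:proof} now applies unchanged.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{The multiple-scales derivation.}
The regime, the timescales and the statement of Theorem~\ref{thm:main} are due
to Berthier \cite{berthier}. So are three short arguments that we have proved
again: the vanishing of $\partial_{t_2}y_0$, the tangency relation
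\eqref{eq:tangent}, and the final average. What we replace is the computation
that leads to \eqref{eq:master}, which makes up most of his derivation. The
replacement is an estimate on the gradient descent map itself, and this is why
it also applies to the iterates.

\paragraph{Two-step analyses and descent--ascent.}
Studying the second iterate near an eigenvalue $-1$, and comparing it with a
flow, is standard in bifurcation theory \cite{kuznetsov}. At the edge of
stability, two-step updates are used in \cite{chenbruna}, and pairs of
consecutive iterates underlie the models of \cite{rod,marion}. The closest
viewpoint is that of Regis and Chewi \cite{regischewi}. They model gradient
descent by descent--ascent on the edge coupling of Litman \cite{litman}, and
interpret the central flow as an average of this model over the intermediate
timescale. Our $\Lambda$ is the leading non-constant term of their centered
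coupling, since
\[
  \tfrac12\big[f(\bar z+\delta(a,0,q))+f(\bar z+\delta(-a,0,q))\big]
  -\frac{\delta^2}{\eta}\|a\|^2=f(\bar z)+\delta^3\Lambda(a,q)+o(\delta^3).
\]
Lemma~\ref{lem:two} and Proposition~\ref{prop:euler} can thus be read as a proof
of their picture in a sharp valley.

\paragraph{Rigorous results on constrained dynamics.}
For a single unstable eigenvalue, Damian, Nichani and Lee \cite{damian} derive
the self-stabilization system and couple gradient descent to a projected
trajectory. Triggiano \cite{triggiano} proves an averaging principle on the slow
timescale for a structured class of losses with one fixed unstable direction.
He controls the fluctuations by an energy estimate, whereas
Theorem~\ref{thm:iterates} assumes a bound on them and allows any number of
critical directions. Large steps near a manifold of minimizers, without the
perturbation $h$, are analyzed in \cite{macdonald1,macdonald2}.

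\section{Conclusion}

The central flow and the self-stabilization system both follow from
Eq.~\eqref{eq:master}, which expresses that two steps of gradient descent see
only the even part of the loss. We have not treated the slow drift of the energy
computed in \cite[Sec.~4.3]{berthier}, which lies one order further. Nor have we
shown that the fluctuations remain of order $\varepsilon^{1/2}$ over
$1/\varepsilon$ steps. Deducing this from the initial condition, when several
eigenvalues are critical, would remove the remaining hypothesis of
Theorem~\ref{thm:iterates}.

\appendix

\section{Proof of Theorem~\ref{thm:cf}}
\label{app:cf}

We choose a clock in which the iterates move along the valley at bounded speed,
as in the arclength parametrizations of rate-independent systems
\cite{efendiev}.

Let $n=\lfloor T/\varepsilon\rfloor$ and $m_k=\varepsilon+\|x(k)\|^2$. Up to
index $n$, the iterates stay in a fixed compact set and $\max_km_k\to0$. Write
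$N=\eta S(2\Id_X-\eta S)=\Id_X-(\Id_X-\eta S)^2$. By \eqref{eq:taylor},
uniformly in $k<n$ and with coefficients evaluated at $(0,y(k))$,
\begin{equation}
\label{eq:steps}
\begin{split}
  y(k+1)-y(k)&=-\eta\Big[\varepsilon\nabla_yh
     +\tfrac12D_yS^*[x(k)x(k)^\top]\Big]+o(m_k),\\
  \|x(k+1)\|^2-\|x(k)\|^2&=-\langle N,x(k)x(k)^\top\rangle+o(m_k).
\end{split}
\end{equation}
In particular, the steps of $y$ tend to $0$ uniformly, so $y_0$ is continuous.

\paragraph{The limit in the new clock.}
Put $s_k=\sum_{j<k}m_j$. Let $\theta_\varepsilon$ and $\gamma_\varepsilon$ be
the piecewise affine functions that take the values $\varepsilon k$ and $y(k)$
at $s_k$. On $[s_k,s_{k+1})$, let $B_\varepsilon=x(k)x(k)^\top/m_k$. Then
$\theta_\varepsilon'+\Tr B_\varepsilon=1$, and $\theta_\varepsilon$,
$\gamma_\varepsilon$ are Lipschitz uniformly in $\varepsilon$.

Pass to a subsequence such that $s_n\to\ell\in[T,\infty]$ and, on compact
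subsets of $[0,\ell)$, $(\theta_\varepsilon,\gamma_\varepsilon)\to(\theta,\gamma)$
uniformly and $B_\varepsilon\to B\succcurlyeq0$ weak-$*$ in $L^\infty$. We have
$\gamma=y_0\circ\theta$. Now sum \eqref{eq:steps} over the indices with
$s_k\leq s$, where $s<\ell$. The remainders add up to $o(1)$, and so do the
left-hand sides of the second line. Passing to the limit and differentiating in
$s$, we obtain almost everywhere
\begin{equation}
\label{eq:clock}
  \theta'+\Tr B=1,\qquad
  \gamma'=-\eta\Big[\theta'\nabla_yh+\tfrac12D_yS^*[B]\Big],\qquad
  \langle N,B\rangle=0,
\end{equation}
with coefficients evaluated at $(0,\gamma)\in\VS$. There $N\succcurlyeq0$ has
kernel $C$, so the range of $B$ lies in $C$.

\paragraph{Comparison of the clocks.}
We claim that $\theta'\geq c$ almost everywhere, for some constant $c>0$. Under
\ref{it:rate}, this follows from $\theta_\varepsilon'=\varepsilon/m_k$.

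Assume \ref{it:cq}. The pairs $(t,A)\in[0,T]\times\Sym_+X$ with $\Tr A=1$ and
$\langle N(z_0(t)),A\rangle=0$ form a compact set. For such a pair, the range of
$A$ lies in $C$, so
$\langle D_yS^*[A],v\rangle=\langle P_CA\iota_C,\Psi[v]\rangle<0$. Thus
$\|D_yS^*[A]\|\geq\kappa$ on this set, for some $\kappa>0$. On the other hand,
\eqref{eq:tangent} shows that $\gamma'$ is orthogonal to $D_yS^*[B]$ almost
everywhere. Taking the inner product of the second equation of \eqref{eq:clock}
with $D_yS^*[B]$ gives the last inequality in
\[
  \kappa(1-\theta')=\kappa\Tr B\leq\|D_yS^*[B]\|\leq2\theta'\|\nabla_yh\| .
\]
Since $\nabla_yh$ is bounded along the curve, the claim follows.

\paragraph{Return to the slow time.}
As $\theta\leq T$, the claim gives $\ell\leq T/c$. The functions
$\theta_\varepsilon$ are $1$-Lipschitz and $\theta_\varepsilon(s_n)\to T$, so
$\theta$ extends to a bi-Lipschitz bijection from $[0,\ell]$ onto $[0,T]$. Hence
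$y_0=\gamma\circ\theta^{-1}$ is Lipschitz. Dividing the second equation of
\eqref{eq:clock} by $\theta'$ gives \eqref{eq:cf} almost everywhere, with
$\Sigma=(B/\theta')\circ\theta^{-1}$. This matrix has its range in $C$ and trace
at most $1/c$. We set $\Sigma=0$ on the exceptional null set. \qed

\end{document}
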